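# ON WEIGHTED LEAST-SQUARES PROJECTIONS ONTO FINITE ELEMENTS OF HIGH DEGREE ON MESHES OF BOUNDED VALENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forsgren and Sporre showed that a least-squares projection stays bounded while its weight matrix ranges over the positive combinations of finitely many semidefinite matrices. Their bound may grow with the size of the problem. We prove a bound that does not, for finite element spaces on simplicial meshes of any dimension $d$. If at most $\Delta$ simplices meet at a vertex and the polynomial degree is at least $2^{C(d)\Delta}$, then the weighted projection onto continuous piecewise polynomials is bounded independently of the element weights and of the number, sizes, and shapes of the simplices. Under these two assumptions the $L^2$-projection is therefore stable in the maximum norm with no geometric condition on the mesh, which is a multivariate counterpart of de Boor's conjecture for continuous splines. Similar bounds are proved, again for high degree, for matrix weights and for $H(\mathrm{curl})$ and $H(\mathrm{div})$ elements on shape-regular meshes. For $d\ge4$ and general simplicial complexes, both the required degree and the bound must be exponential in $\Delta$.

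**Key words.** weighted least-squares problem, $L^2$-projection, finite element, maximum norm, complex weights

**AMS subject classifications.** 65F20, 65F35, 65N30, 41A15

## 1. Introduction.

Let $\mathcal T$ be a mesh of $d$-dimensional simplices, and let $V$ be the space of continuous piecewise polynomials of degree at most $K$. Our subject is the problem

$$\underset{u\in V}{\text{minimize}}\quad\sum_{T\in\mathcal T}\alpha_T\|u-f\|_T^2,\qquad\text{where}\quad\|f\|_T^2=\frac1{|T|}\int_T|f|^2,\tag{1.1}$$

with arbitrary positive weights $\alpha_T$. Its solution is denoted by $P_\alpha f$. The choice $\alpha_T=|T|$ gives the $L^2$-projection. In coordinates, $P_\alpha$ has the form $(AWA^T)^{-1}AW$. Here $A$ is fixed, $W=\sum_T\alpha_TW_T$, and $W_T$ is an element mass matrix padded with zeros.

Bounds on $(AWA^T)^{-1}AW$ that do not involve $W$ were found for diagonal weights by Dikin [11], Stewart [20], and Todd [23], and for diagonally dominant weights by Forsgren [13]. Forsgren and Sporre [14] treated combinations of semidefinite matrices, so that $\sup_\alpha\|P_\alpha\|$ is finite for each mesh and each degree. These theorems concern one matrix $A$ at a time. For a discretization one needs a single bound for matrices of unlimited size.

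Even for $\alpha_T=|T|$ this question has a long history. In one variable, de Boor conjectured that the $L^2$-projection onto splines is bounded in $L^\infty$ regardless of the knots, and Shadrin [19] proved it. Oswald [15] showed that the corresponding statement for linear elements is false when $d\ge2$. It fails even on planar triangulations with at most six triangles at a vertex [16].

The positive results in several variables impose geometric conditions. Douglas, Dupont, and Wahlbin [12] assume quasi-uniformity. Crouzeix and Thomée [7], Bank and Yserentant [4], Diening, Storn, and Tscherpel [10], and Diening, Lingert, and Tscherpel [9] limit the rate at which the element size changes. Oswald [16] gives another geometric condition for planar linear elements. The method of [4, 10] is to prove exponential decay in the norm in which the projection is orthogonal. Passing to another norm costs a power of the ratio between neighboring weights, so no decay rate is by itself sufficient when that ratio is unrestricted.

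We show that for high degree a combinatorial condition is enough. If no vertex belongs to more than $\Delta$ simplices and $K\ge2^{C\Delta}$, where $C$ depends only on $d$, then

$$\max_T\|P_\alpha f\|_T\le2^{C\Delta}\max_T\|f\|_T\qquad\text{for all }\alpha>0.\tag{1.2}$$

The same holds with any $\ell^p$-norm, in particular the Euclidean norm, in place of the maximum. The required degree is far larger than those used in computations. For $d\ge4$ and general simplicial complexes, however, neither exponential can be avoided.

The argument is organized as follows. Section 2 lists the known results that we use or extend. In section 3, we show by analytic continuation that an estimate for weights of bounded ratio implies an estimate for all weights, with a loss governed by a lifting constant. In section 4, this constant is bounded independently of the degree. Section 5 combines the two results with an integration by parts to give the main theorem. Section 6 contains the lower bounds.

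**1.1. Motivation.** There are two sources of unrestricted weights in (1.1). The first is the mesh. In a mesh that resolves boundary layers or edge singularities, adjacent simplices may have very different volumes, although few simplices meet at each vertex. The estimate (1.2) holds wherever the vertices are placed, just as Shadrin's theorem holds wherever the knots are placed.

The second source is a discontinuous coefficient, such as a density or a permittivity; see Bramble and Xu [6]. Stability of the $L^2$-projection in $H^1$ governs the quasi-optimality of Galerkin methods for parabolic equations [22], so it is useful to have such stability uniformly in the coefficient. Corollary 5.5 gives this for high degree on shape-regular meshes.

**1.2. Notation.** A *mesh* $\mathcal T$ is a finite family of $d$-simplices in some Euclidean space, any two of which are disjoint or meet in a common face. A simplex may be listed several times, and its copies count as different members. Faces are nonempty and have any dimension from $0$ to $d$. The family of members containing a face $F$ is $\mathcal T(F)$. The *valence* is the largest size of $\mathcal T(v)$ over the vertices $v$.

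We write $\lambda_v$ for barycentric coordinates and $\mathbb P_K(F)$ for the polynomials of degree at most $K$ on $F$. Throughout, $K\ge1$. Constants denoted by $C_d$ depend only on $d$.

A *coupling* assigns to each face $F$ a subspace $\mathcal S_F\subseteq(\mathbb R^m)^{\mathcal T(F)}$, in such a way that for $F\subseteq G$ the restriction of $\mathcal S_F$ to $\mathcal T(G)$ lies in $\mathcal S_G$. It defines the space

$$V=\bigl\{(u_T)_{T\in\mathcal T}:\ u_T\in\mathbb P_K(T)^m,\ \ (u_T(x))_{T\in\mathcal T(F)}\in\mathcal S_F\ \text{ for all }F\text{ and }x\in F\bigr\},\tag{1.3}$$

and $P_\alpha$ is then defined by (1.1).

The coupling has *constant* $\kappa\ge1$ if the following holds. For each face $F$ and each nonempty $\mathcal A\subseteq\mathcal T(F)$, there is a matrix $\Lambda$ with $m\times m$ blocks $\Lambda_{TS}$, $T\in\mathcal T(F)$, $S\in\mathcal A$, such that

$$\max_T\sum_{S\in\mathcal A}\|\Lambda_{TS}\|_2\le\kappa,\qquad\Lambda s_{\mathcal A}\in\mathcal S_F,\qquad(\Lambda s_{\mathcal A})_{\mathcal A}=s_{\mathcal A}\quad\text{for all }s\in\mathcal S_F.\tag{1.4}$$

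This is a local condition that does not involve $K$.

The continuous piecewise polynomials, or *Lagrange elements*, are obtained when $m=1$ and $\mathcal S_F$ consists of the constant families. Then $\kappa=1$, since $\Lambda$ can copy one entry. In any coupling, $\mathcal S_F$ may be replaced by $\{0\}$ for all $F$ in a collection closed under taking faces. The result is a coupling with the same constant. Homogeneous Dirichlet conditions are included in this way.

## 2. Background.

The result that we make uniform in the size of the problem is the following.

THEOREM 2.1 (Forsgren and Sporre [14]). *Let $A$ have full row rank, and let $W_1,\dots,W_t$ be symmetric positive semidefinite. Then $(AWA^T)^{-1}AW$ is bounded over all $W=\sum_i\alpha_iW_i$ with $\alpha\ge0$ and $AWA^T\succ0$.*

*Proof.* See [14, Proposition 3.4]. ∎

We need one case of the two-constants theorem.

THEOREM 2.2. *There is an absolute constant $\theta\in(0,1)$ with the following property. Let $\Psi$ be a vector-valued function that is holomorphic near the disc $|\zeta|\le c$. If $\|\Psi\|\le B$ on the disc and $\|\Psi\|\le\eta$ on $[c/2,c]$, then $\|\Psi(0)\|\le\eta^\theta B^{1-\theta}$.*

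*Proof.* The function $\log\|\Psi\|$ is subharmonic. Let $\theta$ be the harmonic measure at $0$ of the slit $[1/2,1]$ in the slit unit disc; see [17, section 4.3]. ∎

The Jacobi polynomial $J=J_n^{a,b}$ has degree $n$ and is orthogonal to lower degrees on $[0,1]$ with weight $(1-x)^ax^b$. In the usual normalization [21, Chapter IV],

$$\begin{aligned}J(1)&=\binom{n+a}n,&\frac{J'(1)}{J(1)}&=\frac{n(n+a+b+1)}{a+1},\\ J(0)&=(-1)^n\binom{n+b}n,&\frac{J'(0)}{J(0)}&=-\frac{n(n+a+b+1)}{b+1}.\end{aligned}\tag{2.1}$$

## 3. From weights of bounded ratio to arbitrary weights.

Let $H=H_1\oplus\dots\oplus H_t$ be a sum of complex Hilbert spaces, with the norm $|x|=\max_i\|x_i\|$. Let $L$ be a finite-dimensional subspace. We say that $L$ has *lifting constant* $\kappa\ge1$ if for each $x\in L$ and each index set $I$ there is a $z\in L$ with $z_I=x_I$ and $|z|\le\kappa|x_I|$. Such a $z$ is called a lift of $x$ from $I$. For diagonal weights, the connection between lifts and weighted projections is well known; see Dadush et al. [8]. In this section, $L$ has lifting constant $\kappa$ and $M=6\kappa$.

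For $\beta\in\mathbb C^t$, let $P_\beta g$ be the solution $x\in L$ of

$$\sum_i\beta_i\langle x_i-g_i,z_i\rangle=0\qquad\text{for all }z\in L,\tag{3.1}$$

provided that this square system is nonsingular. Bobrovnikova and Vavasis [5] have studied complex diagonal weights in a sector. We need weights with unrestricted arguments. These can be handled if they form well-separated layers, like the positive weights of Vavasis and Ye [24].

LEMMA 3.1. *Let $I_1,\dots,I_q$ partition the indices. Let the $\beta_i$ be nonzero, with constant argument on each $I_k$, and put*

$$a_k=\sum_{i\in I_k}|\beta_i|,\qquad b_k=\min_{i\in I_k}|\beta_i|.$$

*If $a_{k+1}\le b_k/M^2$ for all $k<q$, then (3.1) is nonsingular and*

$$|P_\beta g|\le M^q\prod_{k=1}^q\sqrt{a_k/b_k}\;|g|.$$

*Proof.* Put $Y_0=1$, $Y_k=M\sqrt{a_k/b_k}\,Y_{k-1}$, and $N_k(x)^2=\sum_{i\in I_k}|\beta_i|\|x_i\|^2$. Let $x$ solve (3.1), and let $\mu$ be the least number such that

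$$|g|\le\mu,\qquad N_k(x)\le\mu\sqrt{b_k}\,Y_k,\quad k=1,\dots,q.$$

Then $|x_{I_k}|\le\mu Y_k$. We show that $\mu=|g|$.

Fix $k$. Let $v$ be a lift of $x$ from $I_1\cup\dots\cup I_{k-1}$, so that $|v|\le\kappa\mu Y_{k-1}$. Let $z$ be a lift of $x-v$ from $I_1\cup\dots\cup I_k$, and put $s=N_k(z)$. Then $z$ vanishes on the first $k-1$ layers and $|z|\le\kappa s/\sqrt{b_k}$. On $I_k$ we have $x-g=z+(v-g)$. Since the argument of $\beta_i$ is constant there, (3.1) gives

$$s^2\le s\sqrt{a_k}\,|v-g|+\frac{\kappa s}{\sqrt{b_k}}\sum_{j>k}\sum_{i\in I_j}|\beta_i|\,\|x_i-g_i\|.\tag{3.2}$$

Let $A_j=\sqrt{a_jb_j}\,Y_j=Ma_jY_{j-1}$. The inner sum in (3.2) is at most $\sqrt{a_j}\,N_j(x)+a_j|g|\le2\mu A_j$. The separation of the layers gives $A_{j+1}\le b_jY_j/M\le A_j/M$, and hence $\sum_{j>k}A_j\le b_kY_k/(M-1)$. Therefore

$$s\le2\kappa\mu\sqrt{a_k}\,Y_{k-1}+\frac{2\kappa\mu}{M-1}\sqrt{b_k}\,Y_k.$$

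It follows that

$$N_k(x)\le s+\sqrt{a_k}\,|v|\le\Bigl(\frac{3\kappa}M+\frac{2\kappa}{M-1}\Bigr)\mu\sqrt{b_k}\,Y_k\le\frac9{10}\,\mu\sqrt{b_k}\,Y_k.$$

This holds for every $k$, so the minimality of $\mu$ forces $\mu=|g|$. Thus $|x|\le Y_q|g|$. Taking $g=0$ shows that the system is nonsingular. ∎

The next proposition joins an arbitrary positive weight to weights of bounded ratio by an analytic disc on which Lemma 3.1 applies.

PROPOSITION 3.2. *For every $\alpha>0$ and $g\in H$, we have $|P_\alpha g|\le M^{3t}|g|$. Suppose further that, for a given $g$ and a given index $i_0$,*

$$\|(g-P_\beta g)_{i_0}\|\le\eta|g|\qquad\text{for all }\beta>0\text{ with }\max\beta\le M^{6t}\min\beta.$$

*Then, for every $\alpha>0$,*

$$\|(g-P_\alpha g)_{i_0}\|\le\eta^\theta(2M^{3t})^{1-\theta}|g|.$$

*Proof.* Order the indices so that $\alpha_1\ge\dots\ge\alpha_t$. Put $\tau_i=\alpha_i+\dots+\alpha_t$, $\tau_{t+1}=0$, and $c=1/(2M^2)$. Form layers of consecutive indices by ending a layer at $i$ whenever $\tau_{i+1}\le c\alpha_i$. With $a_k$ and $b_k$ defined from $\alpha$, we then have $\delta_k:=a_{k+1}/b_k\le c$.

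If $i$ ends a layer, then $\tau_i\le(1+c)\alpha_i$. Otherwise $\tau_i\le(1+1/c)\tau_{i+1}$. Since $1+c\le1+1/c\le M^3$, this gives $a_k/b_k\le M^{3|I_k|}$, and so

$$\prod_k a_k/b_k\le M^{3t}.\tag{3.3}$$

For complex $\zeta$ with $|\zeta|\le c$, define

$$\beta_i(\zeta)=\alpha_i\prod_{j<k}(1+\zeta/\delta_j),\qquad i\in I_k.$$

Then $\beta(0)=\alpha$. Except at the finitely many points $\zeta=-\delta_j$, these weights are nonzero and have constant argument on each layer. The quotients $a_k/b_k$ are unchanged, while $a_{k+1}/b_k$ becomes $|\delta_k+\zeta|\le M^{-2}$. Lemma 3.1 and (3.3) give $|P_{\beta(\zeta)}g|\le M^{3t}|g|$. The case $\zeta=0$ is the first claim.

The function $\Psi(\zeta)=(g-P_{\beta(\zeta)}g)_{i_0}$ is rational. It is bounded by $2M^{3t}|g|$ on the closed disc outside a finite set, so it has no pole in that disc. For $\zeta\in[c/2,c]$ the weights are positive, and the ratio of the largest to the smallest is at most

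$$\prod_k\frac{a_k}{b_k}\prod_{k<q}\frac1{\delta_k+\zeta}\le M^{3t}(4M^2)^t\le M^{6t}.$$

Hence $\|\Psi\|\le\eta|g|$ on this segment, and Theorem 2.2 completes the proof. ∎

The dimensions of the spaces $H_i$ do not enter Proposition 3.2. This allows the polynomial degree to tend to infinity.

## 4. Lifts that are bounded independently of the degree.

To bound the lifting constant of (1.3), we split a polynomial into contributions from the faces of a simplex. Algebraic splittings of this type are standard [3]. Splittings that are stable in $L^2$ uniformly in $K$ were constructed for triangles and tetrahedra by Ainsworth and Jiang [1, 2]. The argument below applies in every dimension. We start with a vertex.

LEMMA 4.1. *Let $\Gamma$ be a simplex of dimension $e\ge1$ with a vertex $v$.*

(i) *The element of $\mathbb P_j(\Gamma)$ that represents evaluation at $v$ is a multiple of $J_j^{e,0}(\lambda_v)$.*

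(ii) *If $j\ge1$ and $h\in\mathbb P_j(\Gamma)$, there is a multiple $\tilde h\in\mathbb P_j(\Gamma)$ of $\lambda_v$ such that $\tilde h(v)=h(v)$ and $\|\tilde h\|_\Gamma^2\le2\|h\|_\Gamma^2$.*

*Proof.* Averaging over the level sets of $\lambda_v$ projects $\mathbb P_j(\Gamma)$ orthogonally onto the polynomials of degree at most $j$ in $x=\lambda_v$, and it preserves the value at $v$. We may therefore work on $[0,1]$ with the weight $(1-x)^{e-1}$.

Let $k_1$ and $k_0$ represent evaluation at $1$ and at $0$. They are orthogonal to the multiples of $1-x$ and of $x$, respectively. Hence they are proportional to $J_j^{e,0}$ and $J_j^{e-1,1}$, which proves (i). By (2.1), for $j\ge1$ the squared cosine of the angle between them is

$$\frac{k_1(0)\,k_0(1)}{k_1(1)\,k_0(0)}=\frac e{(j+e)(j+1)}\le\frac12.$$

The component $k$ of $k_1$ orthogonal to $k_0$ thus satisfies $k(0)=0$ and $k(1)=\|k\|^2\ge\|k_1\|^2/2$. Since $|h(v)|\le\|k_1\|\|h\|$, the polynomial $\tilde h=h(v)k/k(1)$ satisfies (ii). ∎

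A general face is reduced to a vertex by collapsed coordinates. Let $Z$ be a nonempty proper subset of the vertices of $T$, and let the other vertices span the face $\Gamma$, of dimension $e$. Put $r=1-\sum_{w\in Z}\lambda_w$, and write $\lambda_w=r\xi_w$ for the vertices $w$ of $\Gamma$. A point of $T$ is then described by $\lambda_Z=(\lambda_w)_{w\in Z}$ and $\xi\in\Gamma$. The volume element is proportional to $r^e\,d\lambda_Z\,d\xi$.

Let $\pi$ be a product of distinct coordinates $\lambda_w$ with $w\in Z$, possibly the empty product. Let $\mathcal Y_j$ be the space of polynomials in $\lambda_Z$ of degree at most $K$ that are divisible by $\pi r^j$. Let $\Phi_j$ be the orthogonal complement of $\mathcal Y_{j+1}$ in $\mathcal Y_j$ for the measure $r^e\,d\lambda_Z$.

LEMMA 4.2. *The multiples of $\pi$ in $\mathbb P_K(T)$ form the orthogonal sum $\bigoplus_{j\ge0}\Phi_j\otimes\mathbb P_j(\Gamma)$.*

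*Proof.* The forms of degree $j$ in the coordinates $\lambda_w$, $w\notin Z$, are exactly the functions $r^jh(\xi)$ with $h\in\mathbb P_j(\Gamma)$. The space in question is therefore $\sum_j\mathcal Y_j\otimes\mathbb P_j(\Gamma)$. Now use $\mathcal Y_j=\bigoplus_{i\ge j}\Phi_i$ and the fact that $\mathbb P_j(\Gamma)$ increases with $j$. ∎

Let $B_F$ be the subspace of $\mathbb P_K(F)$ that vanishes on the relative boundary of $F$. For a vertex, $B_F=\mathbb R$. Let $\pi_F$ be the product of the $\lambda_v$ over the vertices of $F$.

LEMMA 4.3. *Let $F$ be a face of $T$, and let $u\in\mathbb P_K(T)$ satisfy $u|_F\in B_F$. Then there is a multiple $\tilde u\in\mathbb P_K(T)$ of $\pi_F$ with $\tilde u|_F=u|_F$ and $\|\tilde u\|_T^2\le2^{d+1}\|u\|_T^2$.*

*Proof.* If $F=T$, take $\tilde u=u$. If $F$ is a vertex, use Lemma 4.1(ii). Otherwise we insert the factors of $\pi_F$ one at a time.

Suppose that $u$ is divisible by a product $\pi$ of some of these factors, and let $\lambda_v$ be one that does not occur in $\pi$. Let $Z$ consist of the vertices of $F$ other than $v$. Then $v\in\Gamma$, $e\ge1$, and $F$ is the set where $\xi=v$. By Lemma 4.2,

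$$u=\sum_{j,l}\varphi_{jl}(\lambda_Z)\,h_{jl}(\xi),$$

where $(\varphi_{jl})_l$ is an orthonormal basis of $\Phi_j$ and $h_{jl}\in\mathbb P_j(\Gamma)$.

The set $r=0$ lies in the boundary of $F$, so $u$ vanishes there, as do all terms with $j\ge1$. The sum of the terms with $j=0$ is thus an element of $\Phi_0$ that is divisible by $r$. It lies in $\mathcal Y_1$ and is therefore zero.

Replace each remaining $h_{jl}$ by the polynomial $\tilde h_{jl}$ of Lemma 4.1(ii). This preserves the trace on $F$, produces a multiple of $\pi\lambda_v$, and at most doubles the squared norm. At most $d+1$ such steps are needed. ∎

For $b\in B_F$, let $E_{F,T}b$ be the multiple of $\pi_F$ in $\mathbb P_K(T)$ that has trace $b$ on $F$ and least norm. It vanishes on every face of $T$ that does not contain $F$.

If $F\subseteq G\subseteq T\cap S$, then an affine bijection from $T$ to $S$ that fixes $G$ pointwise carries $E_{F,T}b$ to $E_{F,S}b$. Hence neither the norm $\|b\|_*:=\|E_{F,T}b\|_T$ nor the trace of $E_{F,T}b$ on $G$ depends on $T$.

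PROPOSITION 4.4. *Let $V$ be defined by a coupling with constant $\kappa$. Then the complexification of $V$, as a subspace of $\bigoplus_TL^2(T)^m$ with the norms $\|\cdot\|_T$, has lifting constant $C_d\kappa$.*

*Proof.* For $u\in\mathbb P_K(T)$, define $u^F$ by induction on the dimension of $F$ as the trace on $F$ of

$$u-\sum_{G\subsetneq F}E_{G,T}u^G.$$

By induction this trace vanishes on the proper faces of $F$, so $u^F\in B_F$. We obtain $u=\sum_FE_{F,T}u^F$. Lemma 4.3 gives

$$\|u^F\|_*\le2^{(d+1)/2}\Bigl(\|u\|_T+\sum_{G\subsetneq F}\|u^G\|_*\Bigr),$$

and hence $\|u^F\|_*\le C_d\|u\|_T$. Moreover, $u^F$ is obtained from $u|_F$ by a linear map that does not depend on $T$. We apply this splitting to each component of a vector-valued polynomial.

A piecewise polynomial $u$ belongs to $V$ if and only if

$$(u_T^F)_{T\in\mathcal T(F)}\in B_F\otimes\mathcal S_F\qquad\text{for every face }F.\tag{4.1}$$

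Indeed, if $u\in V$, its traces on $F$ form an element of $\mathbb P_K(F)\otimes\mathcal S_F$, and the same scalar linear map is applied to all of them. This gives (4.1). Conversely, let $b\in B_F$ and $s\in\mathcal S_F$. Consider the function equal to $(E_{F,T}b)s_T$ for $T\in\mathcal T(F)$ and to zero on the other members. At a point of a face $G$, its values are zero if $F\not\subseteq G$, and otherwise form a multiple of $s_{\mathcal T(G)}\in\mathcal S_G$. Thus it belongs to $V$.

Now let $u\in V$ and $\mathcal A\subseteq\mathcal T$. For each face $F$, take the matrix $\Lambda$ of (1.4) for $\mathcal A\cap\mathcal T(F)$ and put $z_T^F=\sum_S\Lambda_{TS}u_S^F$. If this intersection is empty, put $z_T^F=0$. Let $z_T=\sum_FE_{F,T}z_T^F$. By (4.1), $z\in V$. It agrees with $u$ on $\mathcal A$, and

$$\|z\|_T\le\sum_{F\subseteq T}\|z_T^F\|_*\le2^{d+1}C_d\,\kappa\max_{S\in\mathcal A}\|u\|_S.$$

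All steps are linear, and the estimates hold equally for complex coefficients. ∎

## 5. Boundedness independent of the weights and the mesh.

Fix $T\in\mathcal T$, and let $\omega(T)$ be the family of members that meet $T$. Let $L_T$ be the space obtained from $V$ by replacing $\mathcal S_F$ with $\{0\}$ for every face $F$ disjoint from $T$. Its elements vanish outside $\omega(T)$. For positive weights $\beta$ on $\omega(T)$, let $Q_\beta$ be the weighted projection onto $L_T$.

The following estimate is useful when the weights have bounded ratio. The operators $D_v$ in its proof are, up to normalization, the decomposition operators of [10, section 3.4].

LEMMA 5.1. *For $u\in V$ and $\beta>0$,*

$$2K\beta_T\|u-Q_\beta u\|_T^2\le(d+1)\sum_{S\in\omega(T)}\beta_S\|u\|_S^2.$$

*Proof.* On a simplex $S$ with vertex $v$, write a polynomial $y$ as a form of degree $K$ in the barycentric coordinates, and put

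$$D_vy=\lambda_v\frac{\partial y}{\partial\lambda_v}=\lambda_v\bigl(Ky-(x-v)\cdot\nabla y\bigr).$$

Put $D_vy=0$ on simplices that do not contain $v$. The trace of $D_vy$ on a face $F$ is zero if $v\notin F$. If $v\in F$, it is obtained from $y|_F$ by the same formula, which does not depend on $S$. Hence $D_v$ maps $V$ into $L_T$ for each vertex $v$ of $T$.

The field $\lambda_v(x-v)$ has zero normal component on $\partial S$, and its divergence is $(d+1)\lambda_v-1$. Integration by parts gives

$$2\int_Sy\cdot D_vy=\int_S\bigl((2K+d+1)\lambda_v-1\bigr)|y|^2.\tag{5.1}$$

Let $y=u-Q_\beta u$, and let $z$ be the sum of $D_vy$ over the vertices of $T$. By (5.1), $2\langle y,z\rangle_T=2K\|y\|_T^2$, and $2\langle y,z\rangle_S\ge-(d+1)\|y\|_S^2$ for every $S$. Since $z\in L_T$, we have $\sum_S\beta_S\langle y,z\rangle_S=0$. Thus

$$2K\beta_T\|y\|_T^2\le(d+1)\sum_{S\in\omega(T)}\beta_S\|y\|_S^2.$$

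Finally, the $\beta$-weighted norm of $y$ is at most that of $u$. ∎

The results of sections 3 and 4 remove the weights from this estimate.

PROPOSITION 5.2. *Let the valence be at most $\Delta$ and let the coupling have constant $\kappa$. Put $t=(d+1)\Delta$ and $M=6C_d\kappa$, with $C_d$ from Proposition 4.4. Then for all $\alpha>0$, $f$, and $T$,*

$$\|P_\alpha f\|_T\le2tM^{3t}K^{-\theta/2}\max_{S\in\omega(T)}\|P_\alpha f\|_S+M^{3t}\max_{S\in\omega(T)}\|f\|_S.$$

*Proof.* We apply section 3 to the subspace $L_T$ of $\bigoplus_{S\in\omega(T)}L^2(S)^m$, and write $|\cdot|$ for the maximum of $\|\cdot\|_S$ over $\omega(T)$. There are at most $t$ summands. By Proposition 4.4, $L_T$ has lifting constant $C_d\kappa$.

Let $u=P_\alpha f$. If $\max\beta\le M^{6t}\min\beta$, Lemma 5.1 gives

$$\|u-Q_\beta u\|_T\le tM^{3t}K^{-1/2}|u|.$$

By Proposition 3.2, $\|u-Q_\alpha u\|_T\le2tM^{3t}K^{-\theta/2}|u|$. Since $L_T\subseteq V$, we have $Q_\alpha u=Q_\alpha f$, and the same proposition gives $\|Q_\alpha f\|_T\le M^{3t}|f|$. ∎

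For positive numbers $\rho_T$, let $\|f\|_{p,\rho}$ be the $\ell^p$-norm of the vector $(\rho_T\|f\|_T)_{T\in\mathcal T}$. We can now state the main theorem. Inequality (1.2) is the case $\kappa=\gamma=1$, $p=\infty$.

THEOREM 5.3. *For each $d\ge1$ there is a constant $C=C(d)$ with the following property. Let $\mathcal T$ be a mesh of valence at most $\Delta$, and let $V$ be the space of degree $K$ defined by a coupling with constant $\kappa$. Let $\gamma\ge1$, and suppose that $\rho_T\le\gamma\rho_S$ whenever $T$ and $S$ meet. If*

$$K\ge\gamma^C(2\kappa)^{C\Delta},$$

*then for all $1\le p\le\infty$ and all square integrable $f$,*

$$\sup_{\alpha>0}\|P_\alpha f\|_{p,\rho}\le\gamma\,(2\kappa)^{C\Delta}\,\|f\|_{p,\rho}.$$

*Proof.* Multiply the inequality of Proposition 5.2 by $\rho_T$, and bound each maximum by a sum. The matrix that records which members meet is symmetric, with row sums at most $t$. Its norm on $\ell^p$ is therefore at most $t$. We obtain

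$$\|P_\alpha f\|_{p,\rho}\le2\gamma t^2M^{3t}K^{-\theta/2}\|P_\alpha f\|_{p,\rho}+\gamma tM^{3t}\|f\|_{p,\rho}.$$

If $K\ge(4\gamma t^2M^{3t})^{2/\theta}$, the first coefficient is at most $1/2$, and so $\|P_\alpha f\|_{p,\rho}\le2\gamma tM^{3t}\|f\|_{p,\rho}$. Since $t=(d+1)\Delta$ and $M=6C_d\kappa$, the theorem follows for a suitable $C(d)$. ∎

The first consequence is the counterpart of de Boor's conjecture.

COROLLARY 5.4. *Let $\mathcal T$ be any conforming simplicial mesh in $\mathbb R^d$ of valence at most $\Delta$, and let $K\ge2^{C\Delta}$. Let $w$ be positive and constant on each simplex, for instance $w=1$. Then the $L^2(w\,dx)$-orthogonal projection onto the Lagrange elements of degree $K$ has norm at most $2^{C\Delta+1}(2K)^d$ on $L^p(w\,dx)$ for every $1\le p\le\infty$.*

*Proof.* The projection is $P_\alpha$ with $\alpha_T=w_T|T|$. Let $u\in\mathbb P_K(T)$ attain its maximum modulus at $x_0$. By Markov's inequality on segments through $x_0$, we have $|u|\ge|u(x_0)|/2$ on $x_0+(T-x_0)/(4K^2)$. Hence $\max_T|u|\le2(2K)^d\|u\|_T$, and (1.2) gives the case $p=\infty$. The other cases follow from self-adjointness and interpolation. ∎

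On a shape-regular mesh the weighted projection is also stable in unweighted Lebesgue and Sobolev norms. We include the spaces $\mathcal P_K\Lambda^k$ of piecewise polynomial $k$-forms whose pullbacks to common faces agree [3]. These are the Lagrange elements for $k=0$, the Nédélec elements of the second kind for $k=1$, and the Brezzi–Douglas–Marini elements for $k=d-1$.

COROLLARY 5.5. *Let $\mathcal T$ triangulate a Lipschitz polyhedron in $\mathbb R^d$, and let the ratio of diameter to inradius be at most $\sigma$ for each simplex. There is a $K_0(d,\sigma)$ such that, for $K\ge K_0$ and all $\alpha>0$, the projection $P_\alpha$ onto $\mathcal P_K\Lambda^k$ satisfies*

$$\|P_\alpha f\|_{L^p}\le C'\|f\|_{L^p},\qquad1\le p\le\infty.$$

*For $k=0$, also $\|\nabla P_\alpha f\|_{L^p}\le C'\|\nabla f\|_{L^p}$. Here $C'$ depends only on $d$, $\sigma$, and $K$. In the first estimate with $p=2$, it can be taken independent of $K$.*

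*Proof.* The valence is bounded in terms of $d$ and $\sigma$. So are the ratios of the volumes and of the diameters $h_T$ of simplices that meet.

Let $\mathcal S_F$ consist of the families of constant $k$-forms such that $s_T$ and $s_S$ have the same pullback to $T\cap S$. Fix a vertex $v$ of $F$. The integrals of $s_T$ over the $k$-faces of $T$ through $v$ are coordinates for $s_T$. A family lies in $\mathcal S_F$ exactly when these coordinates agree on common $k$-faces. Define $\Lambda$ by reading each coordinate from one member of $\mathcal A$ that contains the $k$-face, and by setting it to zero if there is no such member. This gives (1.4) with $\kappa=\kappa(d,\sigma)$.

Apply Theorem 5.3 with $\rho_T=|T|^{1/p}h_T^{-i}$, $i=0,1$. For $p=2$ and $i=0$ the resulting norm is that of $L^2$. In general, we may replace $f$ by its elementwise polynomial projection without changing $P_\alpha f$. Equivalence of norms on a reference simplex then gives

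$$\|h^{-i}P_\alpha f\|_{L^p}\le C'\|h^{-i}f\|_{L^p}.$$

For $k=0$, the Scott–Zhang interpolant $If\in V$ of [18] satisfies $\|\nabla If\|_{L^p}+\|h^{-1}(f-If)\|_{L^p}\le C'\|\nabla f\|_{L^p}$. Write $P_\alpha f=If+P_\alpha(f-If)$, and apply an inverse inequality and the case $i=1$ to the last term. ∎

Finally, each simplex may carry its own matrix weight from either of the classes studied in [14].

COROLLARY 5.6. *Let $W_1,\dots,W_n$ be positive semidefinite $m\times m$ matrices with positive definite sum. For each $T$, let $W^{(T)}$ be a combination of them with positive coefficients. Let $u$ minimize $\sum_T\|(W^{(T)})^{1/2}(u-f)\|_T^2$ over the continuous $\mathbb R^m$-valued piecewise polynomials of degree $K$ on a mesh of valence at most $\Delta$. There are $K_0$ and $C'$, depending only on $d$, $\Delta$, and the $W_i$, such that*

$$\max_T\|u\|_T\le C'\max_T\|f\|_T\qquad\text{if }K\ge K_0.$$

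*The same is true if every $W^{(T)}$ is replaced by its inverse.*

*Proof.* List each simplex $n$ times, and place $W_i^{1/2}u$ and $W_i^{1/2}f$ on its $i$th copy. The problem becomes (1.1) with valence at most $n\Delta$ and

$$\mathcal S_F=\{(W_i^{1/2}y)_{T,i}:y\in\mathbb R^m\}.$$

Given $\mathcal A$, choose one entry $s_i$ for each index $i$ that occurs in it. Let $\Lambda$ produce the family belonging to $y=(\sum W_i)^+\sum W_i^{1/2}s_i$, where both sums run over these indices. This gives a constant $\kappa$ that depends only on the $W_i$, and Theorem 5.3 applies.

For the inverses, write $W^{(T)}=UDU^T$ with $U$ fixed and $D$ positive diagonal, as in [14, Lemma 3.3]. By the Cauchy–Binet formula, the adjugate of this matrix is $\sum_{|J|=m-1}\det(D_J)c_Jc_J^T$ with fixed vectors $c_J$. The inverses are thus positive combinations of fixed semidefinite matrices as well. ∎

## 6. The dependence on the valence.

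We show that both exponentials in (1.2) are necessary when $d\ge4$. The examples are simplicial complexes realized in a space of higher dimension, as section 1.2 permits. They are not triangulations of domains in $\mathbb R^d$.

Let $\chi(K,\Delta)$ be the supremum of $\max_T\|P_\alpha f\|_T/\max_T\|f\|_T$ for Lagrange elements of degree $K$, taken over all $f$, all $\alpha>0$, and all meshes of valence at most $\Delta$.

PROPOSITION 6.1. *Let $d\ge4$, $K\ge1$, $n\ge1$, and $\Delta=d(n+2)$. Put $R=\frac1d\bigl(\frac{d-1}2\bigr)^n$. Then $\chi(K,\Delta)\ge R$. If $R\ge8(d+1)^2K^{2d+4}$, then $\chi(K,\Delta)=\infty$.*

*Proof.* Put $e=d-1$. Start with a simplex $T_0$ that has an edge $[v_0,v_1]$. Stage $i=1,\dots,N$ adds $n+1$ layers, each consisting of $e$ simplices that contain $v_i$.

- Each simplex of the first layer consists of $v_i$, $v_{i-1}$, and new vertices of its own. One new vertex from each simplex is put in a set $U_1$.
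- Each simplex of layer $l+1$ consists of $v_i$, the $e$ vertices of $U_l$, and one new vertex of its own. These new vertices form $U_{l+1}$.

Choose $v_{i+1}\in U_{n+1}$. The valence is at most $e(n+2)+1\le\Delta$.

Let $f$ be a polynomial on $T_0$ and zero elsewhere. Give $T_0$ the weight $1$, and give the successive layers the weights $\varepsilon,\varepsilon^2,\dots$. By Theorem 2.1, $P_\alpha f$ has a limit point $u$ as $\varepsilon\to0$. On each layer, $u-f$ is orthogonal to all elements of $V$ that vanish on the earlier layers. Hence $u=f$ on $T_0$, and on each later layer $u$ is the continuous extension of least norm.

Apply Lemma 4.2 to a simplex of stage $i$, with $Z=\{v_i\}$ and $\pi=1$. The space $\Phi_j$ is spanned by

$$\varphi_j(r)=r^jJ_{K-j}^{2j+d,0}(1-r),\qquad0\le j\le K.$$

Thus $u=\sum_j\varphi_j(r)h_j(\xi)$, and its trace on an edge $[v_i,w]$ is $\sum_jh_j(w)\varphi_j$. The simplex meets the earlier layers only in such edges, so its norm can be minimized separately for each $j$.

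The minimal $h_j$ is a combination of the representers in Lemma 4.1(i). The value of a representer at another vertex is $q_j=(-1)^j/\binom{j+e}e$ times its value at its own vertex. If $h_j$ is prescribed at one vertex, its value at each other vertex is therefore $q_j$ times as large. If one common value is prescribed at $e$ vertices, the value at the remaining vertex is $\tau_j$ times as large, where

$$\tau_j=\frac{eq_j}{1+(e-1)q_j}.$$

By symmetry, the minimizers on the simplices of one layer agree on their common faces, so together they give $u$.

Let $g_i$ be the trace of $u$ on $[v_i,v_{i+1}]$, parametrized from $v_i$, and let $(\mathcal Rg)(r)=g(1-r)$. We have shown that

$$g_i=\Theta\mathcal Rg_{i-1},\qquad\text{where }\ \Theta\varphi_j=q_j\tau_j^n\varphi_j.$$

Here $q_1=-1/d$ and $\tau_1=-e/2$, so $|q_1\tau_1^n|=R$. For even $j$ we have $0<\tau_j\le1$. For odd $j\ge3$ we have $|\tau_j|\le1$, because $\binom{e+3}3\ge2e-1$.

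Measure a polynomial on an edge by the least norm of an extension to a $d$-simplex. In this norm the $\varphi_j$ are orthogonal and $\mathcal R$ is an isometry. Let $f$ be the least extension of $g_0$ to $T_0$. The choice $g_0=\mathcal R\varphi_1$ and $N=1$ gives $\chi(K,\Delta)\ge R$.

For the second claim, let $\nu\le1$ be the modulus of the coefficient of $\varphi_1$ in $g=\mathcal R\varphi_1$. This coefficient is

$$\frac{g'(0)-g(0)\varphi_0'(0)/\varphi_0(0)}{\varphi_1'(0)}.$$

By (2.1),

$$\nu=\frac{|(d+1)^2-dK(K+d+1)|}{(d+1)\binom{K+d+1}{d+2}}\ge\frac1{(d+1)K^{d+2}},$$

since the integer inside the modulus is congruent to $1$ modulo $d$. The hypothesis therefore gives $R\nu^2\ge8$.

Take $g_0=\varphi_1$. Let $x_i$ and $y_i$ be the norms of the components of $g_i$ parallel and orthogonal to $\varphi_1$. Then

$$x_i\ge R(\nu x_{i-1}-y_{i-1}),\qquad y_i\le x_{i-1}+y_{i-1}.$$

If $y_{i-1}\le\nu x_{i-1}/2$, it follows that $x_i\ge4x_{i-1}/\nu$ and $y_i\le2x_{i-1}\le\nu x_i/2$. Since $y_0=0$, induction gives $x_N\ge4^Nx_0$. As $N$ is arbitrary, $\chi(K,\Delta)=\infty$. ∎

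Together with Theorem 5.3, this shows that for $d\ge4$ the least degree from which $\chi(K,\Delta)$ stays finite is $2^{\Theta(\Delta)}$ as $\Delta\to\infty$, with implied constants that depend on $d$.

## 7. Summary.

The weight-independent bound of Forsgren and Sporre has been made independent of the size of the problem for finite element spaces of the form (1.3). The assumptions are that the valence and the local constant $\kappa$ are bounded, and that the degree is sufficiently high in terms of them. For Lagrange elements this gives maximum-norm stability of the $L^2$-projection with no assumption on angles or grading.

The proof has two main ingredients. One is the continuation of the projection to layered complex weights. The other is a splitting of polynomials over the faces of a simplex that is stable uniformly in the degree.

Several questions remain. We have not determined the least admissible degree for triangulations of three-dimensional domains, and it may be much smaller than our bound. The factor $K^d$ in Corollary 5.4 is not claimed to be optimal. Splines with continuous derivatives are not of the form (1.3) and are not covered.
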